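\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}

\title{One Regression per Series Suffices for Nonlinear Lagged and
Contemporaneous Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Granger causality can be extended to contemporaneous links by regressing each of
$d$ time series on the past and on the present of the others. Murphy and Benavoli
proposed a procedure of this kind with $2d$ Gaussian process regressions. They
stated that it recovers the causal adjacencies and some orientations when the fits
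are exact, the model is faithful and there are no contemporaneous colliders. We
give a counterexample to that statement and prove a stronger one for a new
procedure. Under additive Gaussian noise, the first $d$ regressions, together with
mean squared errors of predictors built from them, determine all causal graphs
compatible with the observed law. Colliders and noise variances are arbitrary, and
faithfulness is not needed. With a common variance the whole directed graph is
recovered, and no deterministic procedure achieves this with $d-1$ regressions and
a bounded number of moments. For Lipschitz mechanisms, under tail and mixing
conditions, we also remove the assumption of exact fits and prove consistency from
one trajectory with the penalised Gaussian process estimator itself. A variant with
$2d-1$ regressions avoids the search over causal orders.
\end{abstract}

\section{Introduction}

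Granger causality (GC) \cite{granger} turns causal discovery in time series into a
set of prediction problems. When every effect takes at least one time step, one
regression per series is enough, because the lagged variables on which the
regression function depends are the causes of that series. Effects that are faster
than the sampling interval break this argument. A regression that omits the present
confuses direct and indirect causes, while a regression that includes the present
also picks up the effects of the response and their other causes.

Constraint-based methods resolve the ambiguity with conditional independence tests.
PCMCI$+$ \cite{runge} is sound and complete for the Markov equivalence class under
faithfulness and with exact tests. Any method of this type needs exponentially many
tests in the worst case, even without lags \cite{mones}. Methods for additive noise
models avoid faithfulness and orient more edges. RESIT \cite{resit} and its time
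series version TiMINo \cite{timino} remove one sink at a time, and NPVAR
\cite{npvar} adds one layer of sources at a time. They refit the remaining
variables after each step, so they use of order $d^2$ regressions for $d$ variables
in the worst case.

Murphy and Benavoli \cite{mb} proposed a procedure with only $2d$ regressions, each
a Gaussian process (GP) fit penalised by the Smooth Information Criterion (SIC).
Their Theorems 1 and 2 state that its adjacencies are consistent and that its
orientations are correct. The model has additive Gaussian noise with a common
variance. They assume faithfulness, correctly learned hyperparameters and the
absence of contemporaneous colliders, and some edges may remain unoriented. In
Section \ref{sec:selection} we show that the procedure can return a false edge
under these assumptions.

Our first contribution is a procedure that uses only the first $d$ of these
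regressions and is correct for every acyclic contemporaneous graph, without
faithfulness. It returns exactly the graphs that can generate the observed law. The
idea is that, once the mechanisms of the children of a variable are known, its
conditional law given all other variables lies in a one-parameter exponential
family. The regression supplies the mean of this law, and the natural parameter
gives the unknown mechanism.

Our second contribution is a matching lower bound. With a common variance, $d$
regressions are necessary as well as sufficient for a deterministic procedure, even
if it may also ask for any fixed number of exact moments.

Our third contribution is to replace exact fits by estimates. We prove that the
$GP_{SIC}$ posterior mean converges at a polynomial rate on one dependent
trajectory, and that our procedure is then consistent. We also give a greedy
variant with $2d-1$ regressions. To our knowledge, these are the first procedures
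with a linear number of regressions that provably recover arbitrary graphs with
general nonlinear mechanisms.

Refitting has been avoided before in other settings. In linear models the nodewise
regressions give the precision matrix, from which variables are removed by Schur
complements or Cholesky factorisation \cite{ghoshal,raskutti}. Our inversion is a
nonlinear counterpart of that step. Building on SCORE \cite{score}, DiffAN
\cite{diffan} removes sinks from a single estimate of $\nabla\log p$ by
differentiating it, and \cite{wuxie} takes Schur complements of its Jacobian. These
are the closest nonlinear results. They start from an object that determines the
law, which conditional means in general do not, and they prune the resulting order
with further regressions. For additive splines on a fixed basis, \cite{spade} makes
refits cheap by caching Gram matrices. Characterising a law by one conditional
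distribution and one regression function is a classical theme \cite{arnold}. For
partially linear additive models, the set of all compatible graphs was studied in
\cite{rothen}.

\subsection{Structural Causal Model}
\label{sec:model}

Let $X_t=(X_{1t},\dots,X_{dt})$, where $d$ is denoted by $n_t$ in \cite{mb}. For a
lag order $m\ge1$, put $W_t=(X_{t-1},\dots,X_{t-m})$ and
$Y_t=(X_t,W_t)\in\R^N$, with $N=d(m+1)$. We drop $t$ when possible, write
$y=(x,w)$ for a point of $\R^N$, and write $y^{i\leftarrow u}$ for $y$ with
coordinate $i$ replaced by $u$. The model is
\begin{equation}\label{eq:scm}
X_{bt}=f_b(Y_t)+\sigma_b\,\epsilon_{bt},\qquad b=1,\dots,d .
\end{equation}
Throughout, we make the following assumptions.
\begin{itemize}
\item[(A1)] The process is strictly stationary with finite variances, each
$\sigma_b$ is positive, and $\epsilon_t\sim N(0,I_d)$ is independent of
$(X_{t'})_{t'<t}$.
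\item[(A2)] Each $f_b$ is a Borel function of the lagged and contemporaneous
parents of $X_{bt}$ in a graph $G$ whose contemporaneous part is acyclic.
\item[(A3)] No edge is idle: $f_b$ is not almost everywhere equal to a function
that ignores one of these parents.
\end{itemize}
Condition (A3) is causal minimality and follows from faithfulness. Let $P$ be the
law of $Y_t$ and $p(x\mid w)$ the conditional density of $X_t$ given $W_t$. Since
$p>0$, the law $P$ is equivalent to Lebesgue measure, so ``almost everywhere''
(a.e.) has only one meaning.

Prior knowledge of the noise scales is given by a set $\cS$ containing $\sigma$.
This is either $\cS_{\rm all}=(0,\infty)^d$ or, for the model of \cite{mb}, the set
$\cS_{\rm eq}$ of positive vectors with equal entries. Let $\pi$ be an order of
$\{1,\dots,d\}$. A family $g=(g_b)$ is \emph{adapted} to $\pi$ if each $g_b$
depends only on $w$ and on the $x_a$ with $a$ before $b$. Write $\varphi_s$ for the
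$N(0,s^2)$ density. We call $(\pi,g,s)$ a \emph{representation} if $g$ is adapted
to $\pi$, $s\in\cS$ and
\begin{equation}\label{eq:rep}
p(x\mid w)=\prod_{b=1}^d\varphi_{s_b}\bigl(x_b-g_b(y)\bigr)\quad\text{a.e.}
\end{equation}
The order $\pi$ is then \emph{admissible}. It determines $g$ and $s$, which are
conditional means and standard deviations. Let $G_\pi$ be the graph of the non-idle
arguments of $g$, and put
\[
\cG(P)=\{G_\pi:\pi\text{ is admissible}\}.
\]
This set contains $G$. Each of its members belongs to a model that generates the
same process as \eqref{eq:scm}, so observational data cannot reduce it further.

\subsection{Gaussian Process Regression}
\label{sec:gp}

A \emph{regression} has a response $X_b$ and a vector $Z$ of other coordinates of
$Y$. An \emph{exact} regression returns the function $\mu=\E[X_b\mid Z]$ and the
error $v=\E(X_b-\mu)^2$. The \emph{first pass} consists of the $d$ regressions of
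$X_b$ on all other coordinates of $Y$. We denote its output by
$(\mu_b,v_b)_{b\le d}$.

Given $Y_1,\dots,Y_n$, the $GP_{SIC}$ estimator of \cite{mb} uses a centred GP with
kernel $k_l(z,z')=\exp\{-\sum_i(z_i-z_i')^2/(2l_i^2)\}$ and noise variance
$\varsigma^2$. With $\mathbf x_b$ the vector of responses and $\mathbf K_l$ the
Gram matrix, the hyperparameters maximise
\begin{equation}\label{eq:sic}
\log N(\mathbf x_b;0,\mathbf K_l+\varsigma^2I_n)
-\frac{\log n}{2}\sum_i\frac{l_i^{-2}}{l_i^{-2}+\omega^2},
\end{equation}
where $\omega>0$ is a smoothing constant. We apply it to the unstandardised series
and restrict the search to $l_i\ge\ell_n=n^{-1/(2N)}$ and $\varsigma^2\ge1/n$. Any
measurable choice whose criterion is within $1$ of the supremum is allowed. Let
$[\cdot]_B$ denote clipping to $[-B,B]$. The fit returns the posterior mean clipped
at $B=\log n$, denoted by $\hat\mu$, and its mean squared training error $\hat v$.

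\section{Selection-based contemporaneous Granger causality}
\label{sec:selection}

The algorithm of \cite{mb} keeps only the set of covariates that each regression
selects. Contemporaneous adjacencies are read from the first pass. Each $X_{bt}$ is
then regressed on the lagged variables selected for it, and those selected again
are declared to be its lagged parents. Dropping the present closes paths through
children of $X_{bt}$, but it also opens paths through contemporaneous parents of
$X_{bt}$. The proof of Theorem 1 of \cite{mb} overlooks the second effect.

\begin{proposition}\label{prop:counter}
Let $m=1$ and
\begin{equation}\label{eq:example}
X_{1t}=\epsilon_{1t},\quad X_{2t}=X_{1(t-1)}+\epsilon_{2t},\quad
X_{3t}=X_{2t}+\epsilon_{3t},\quad X_{4t}=X_{3t}+X_{1(t-1)}+\epsilon_{4t}.
\end{equation}
This system is stationary and faithful, and has no contemporaneous collider. With
exact regressions, Algorithm 2 of \cite{mb} returns the false edge
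$X_{1(t-1)}\to X_{3t}$.
\end{proposition}

All proofs are given in the supplementary material.

\section{Inversion-based contemporaneous Granger causality}

\subsection{Recovering a Mechanism from the First Pass}

We use the fitted functions themselves. Fix $b$, a set $D\subseteq\{1,\dots,d\}$
not containing $b$, Borel functions $(g_c)_{c\in D}$ and positive scales $s$.
Define
\begin{equation}\label{eq:M}
\Lambda(u;y)=\exp\Bigl\{-\sum_{c\in D}
\frac{(x_c-g_c(y^{b\leftarrow u}))^2}{2s_c^2}\Bigr\},\qquad
M(\theta;y)=\frac{\int u\,\varphi_{s_b}(u-\theta)\Lambda(u;y)\,du}
{\int\varphi_{s_b}(u-\theta)\Lambda(u;y)\,du}.
\end{equation}
Thus $M(\theta;y)$ is the posterior mean of $X_b$ for the prior $N(\theta,s_b^2)$
and the likelihood $\Lambda$. The \emph{inversion} of a Borel function $\mu$ is the
function $\theta(y)$ that solves the scalar equation
\begin{equation}\label{eq:inv}
M(\theta(y);y)=\mu(y).
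\end{equation}

\begin{proposition}\label{prop:inv}
(a) For every $y$, the map $M(\cdot\,;y)$ is a strictly increasing continuous
bijection of $\R$. Hence the inversion exists, is unique and is Borel.

(b) Let $(\pi,g,s)$ be a representation and let $D$ be the set of successors of $b$
in $\pi$. Then the inversion of $\mu_b$ equals $g_b$ a.e. This remains true if the
functions $g_c$ are changed on null sets.
\end{proposition}

In system \eqref{eq:example}, write $w_1$ for the value of $X_{1(t-1)}$. The first
pass gives $\mu_4=x_3+w_1$ and $\mu_3=(x_2+x_4-w_1)/2$. With $b=3$, $D=\{4\}$ and
$g_4=\mu_4$, we find $M(\theta;y)=(\theta+x_4-w_1)/2$. The inversion is
$\theta=x_2$, so both the child and the false lagged parent cancel.

\subsection{One-pass Algorithm}

Given an order and a scale vector, Proposition \ref{prop:inv} constructs candidate
mechanisms from the last variable to the first. As in \cite{cam}, we compare orders
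by their Gaussian likelihood, through the score
\begin{equation}\label{eq:score}
L(g,s)=\sum_{b=1}^d\Bigl\{\log s_b+\frac{\E(X_b-g_b(Y))^2}{2s_b^2}\Bigr\}.
\end{equation}
Let $\gamma$ denote the standard Gaussian measure in any dimension. Edges are read
from
\[
\Delta_i(h)=\iint\bigl(|h(y)-h(y^{i\leftarrow u})|\wedge1\bigr)\,
\gamma(dy)\,\gamma(du),
\]
which vanishes exactly when $h$ is a.e.\ equal to a function that ignores
coordinate $i$.

\begin{algorithm}[!ht]
\caption{One-pass Edge Identification and Orientation}\label{alg:one}
\begin{algorithmic}[1]
\Require first-pass functions $\mu_b$, trial scales $\cT\subseteq\cS$, clipping
level $B$, threshold $\eta$
\For{each order $\pi$ and each $s\in\cT$}
 \For{$b$ from last to first in $\pi$}
  \State Let $D$ be the successors of $b$, and $\theta$ the inversion of $\mu_b$
  using $s$ and $(g_c^{\pi,s})_{c\in D}$
  \State Set $g_b^{\pi,s}=[\,\text{lower median of }\theta(y)\text{ over }
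  x_D\sim\gamma\,]_B$
 \EndFor
\EndFor
\State Set $L(\pi)=\inf_{s\in\cT}L(g^{\pi,s},s)$
\For{each $\pi$ with $L(\pi)\le\min_{\pi'}L(\pi')+\eta$}
 \State For a minimising $s$, output the graph with edges
 $\{i\to b:\Delta_i(g_b^{\pi,s})>\eta\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The median makes $g^{\pi,s}$ adapted to $\pi$ even when $\pi$ is a wrong order.
After the first pass, the data enter only through the mean squared errors in
\eqref{eq:score}.

The \emph{exact version} uses exact regressions and expectations, with $B=\infty$
and $\eta=0$. For $\cS_{\rm all}$ it takes $\cT=\cS_{\rm all}$. For $\cS_{\rm eq}$
it takes the single vector whose entries all equal $(\max_bv_b)^{1/2}$.

The \emph{sample version} fits the first pass on $Y_1,\dots,Y_n$ as in Section
\ref{sec:gp}, and skips the next $\lceil\log^2n\rceil$ time points. It replaces
$\E$ in \eqref{eq:score} by the average $\hat\E$ over the following $n$ points. It
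takes $B=\log n$ and $\eta=1/\log n$, and $\cT$ consists of the vectors in $\cS$
whose entries are multiples of $1/n$ in $[1/\log n,\log n]$.

\subsection{Two-pass Algorithm}

Algorithm \ref{alg:one} searches over $d!$ orders, and its inversions are nested.
Algorithm \ref{alg:two} avoids both costs. Like RESIT it removes one sink at a
time, but it finds the sink by inversion and refits only that variable. For a
candidate mechanism $h(Z)$ and a scale $s$, it uses the statistic
\begin{equation}\label{eq:T}
\hat T=\int\Bigl|\hat\E\Bigl[\bigl(e^{\mathrm i\alpha(X_b-h(Z))}
-e^{-\alpha^2s^2/2}\bigr)e^{\mathrm i\xi^\top Z}\Bigr]\Bigr|^2
\gamma(d\alpha,d\xi).
\end{equation}
This variant of the Hilbert--Schmidt independence criterion \cite{hsic} measures
whether the residual is $N(0,s^2)$ and independent of $Z$. It is a double sum of
Gaussian kernels in closed form. The sample is split as above.

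\begin{algorithm}[!ht]
\caption{Two-pass Edge Identification and Orientation}\label{alg:two}
\begin{algorithmic}[1]
\Require first-pass fits $\hat\mu_b$, finite set $I_n$ of trial scales
\State Draw $\zeta\sim N(0,I_d)$ independently of the data; set
$A=\{1,\dots,d\}$, $D=\emptyset$
\While{$A\ne\emptyset$}
 \For{$b\in A$ and $s\in I_n$}
  \State Let $\hat\theta$ be the inversion of $\hat\mu_b$ using $s_b=s$ and
  $(\hat f_c,\hat\sigma_c)_{c\in D}$
  \State Compute $\hat T(b,s)$ with $Z=(X_{A\setminus\{b\}},W)$ and
  $h=\hat\theta|_{x_D=\zeta_D}$
 \EndFor
 \State Choose $(b,s)$ minimising $\hat T(b,s)$
 \State Regress $X_b$ on $(X_{A\setminus\{b\}},W)$, obtaining
 $(\hat f_b,\hat\sigma_b^2)$; move $b$ from $A$ to $D$
\EndWhile
\State Output the graph with edges $\{i\to b:\Delta_i(\hat f_b)>1/\log n\}$
\end{algorithmic}
\end{algorithm}

The first refit repeats a first-pass regression, so there are $2d-1$ regressions in
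total. There are also $|I_n|d(d+1)/2$ statistics. Each needs $n$ solutions of
\eqref{eq:inv}, which involve only one-dimensional integrals of fitted functions.

\section{Results}

\subsection{Exact Regressions}

A \emph{moment} is a number $\E h(Y)\in[0,\infty]$, where $h\ge0$ is a Borel
function chosen by the procedure.

\begin{theorem}\label{thm:exact}
Under (A1)--(A3), the exact version of Algorithm \ref{alg:one} returns $\cG(P)$
using $d$ regressions. Moreover:
\begin{itemize}
\item[(i)] If $\cS=\cS_{\rm eq}$, then $\cG(P)=\{G\}$. All lagged and
contemporaneous edges are recovered and oriented, and at most $d\cdot d!$ moments
are used.
\item[(ii)] If $\cS=\cS_{\rm all}$ and adjacency faithfulness holds, then the
members of $\cG(P)$ with the fewest edges include $G$, and all of them have exactly
the adjacencies of $G$.
\end{itemize}
\end{theorem}

Adjacency faithfulness means that adjacent variables are dependent given any set of
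other variables. In case (ii), an orientation shared by the sparsest graphs is
correct. Every other edge has opposite directions in two models with the same law
and the same adjacencies. The orientations are therefore complete as well as sound.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and let $K$ be any positive integer. No deterministic adaptive
procedure that accesses $P$ through at most $d-1$ exact regressions and at most $K$
moments returns $G$ for every model satisfying (A1)--(A3) with
$\sigma=(1,\dots,1)$. This remains true if the mechanisms are bounded and there are
no contemporaneous edges.
\end{theorem}

Thus the optimal number of regressions in the common-variance model is exactly $d$,
and contemporaneous edges do not increase it. Theorem \ref{thm:lower} also shows
that the moments used by Algorithm \ref{alg:one} cannot substitute for a
regression.

\subsection{Estimation from One Trajectory}

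We now let $n\to\infty$ with $d$ and $m$ fixed, and add three regularity
conditions.
\begin{itemize}
\item[(B1)] Each $f_b$ is Lipschitz.
\item[(B2)] $\E\exp(\kappa|X_t|^2)<\infty$ for some $\kappa>0$.
\item[(B3)] The $\beta$-mixing coefficients $\beta(k)$ of $(Y_t)$ decay
exponentially.
\end{itemize}
They hold, for example, for bounded Lipschitz mechanisms and for stable linear
systems. None of the constants needs to be known.

\begin{theorem}\label{thm:sample}
Under (A1)--(A3) and (B1)--(B3), the sample version of Algorithm \ref{alg:one},
which makes $d$ $GP_{SIC}$ fits, returns $\cG(P)$ with probability tending to one.
\end{theorem}

\begin{theorem}\label{thm:greedy}
Assume (A1)--(A3), (B1)--(B3) and one of the following.
\begin{itemize}
\item[(a)] The noise variances are equal, and $I_n=\{(\max_b\hat v_b)^{1/2}\}$.
\item[(b)] For every contemporaneous edge $b\to c$, the map
$u\mapsto f_c(y^{b\leftarrow u})$ is non-affine for some $y$. All $\sigma_b$ lie in
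a known compact interval $I\subset(0,\infty)$, and $I_n$ is a grid on $I$ whose
mesh tends to zero.
\end{itemize}
Then Algorithm \ref{alg:two}, which makes $2d-1$ $GP_{SIC}$ fits, returns $G$ with
probability tending to one.
\end{theorem}

The table below compares the worst-case numbers of regressions. RESIT, TiMINo and
NPVAR also cover non-Gaussian noise, which our theorems do not.

\begin{center}\small
\begin{tabular}{|l|c|c|c|c|}\hline
Method & Colliders & Faithfulness & Orientation & Regressions\\\hline
\cite{mb}, as stated & excluded & required & partial & $2d$\\\hline
RESIT, TiMINo, NPVAR & allowed & not required & full, under their conditions &
$\Theta(d^2)$\\\hline
Algorithm \ref{alg:one} & allowed & not required & all that is identifiable &
$d$\\\hline
Algorithm \ref{alg:two} & allowed & not required & full, under (a) or (b) &
$2d-1$\\\hline
\end{tabular}
\end{center}

\section{Conclusions}

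Under additive Gaussian noise, the regressions of each series on all other
variables contain the structural mechanisms, and scalar inversions extract them.
This gives complete lagged and contemporaneous identification with one regression
per series, for any pattern of colliders. The guarantee carries over to $GP_{SIC}$
fits on a single trajectory.

Our optimality result concerns the number of regressions made by deterministic
procedures, and its proof uses discontinuous mechanisms. It does not concern
running time or sample size, and we have not evaluated the algorithms numerically.
It remains open whether $d$ regressions suffice with polynomial post-processing,
and whether a linear number suffices when the noise law is unknown.

\newpage
\section*{Supplementary Material}

\subsection*{Proof of Proposition \ref{prop:counter}}

\begin{proof}
The time series graph splits into independent, identically distributed components
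$(V_1,V_2,V_3,V_4)=(X_{1(t-1)},X_{2t},X_{3t},X_{4t})$. The contemporaneous edges
form the chain $2\to3\to4$, which has no collider. Within a component, the only
$d$-separations of two nodes are $V_1$ from $V_3$ by $\{V_2\}$, and $V_2$ from
$V_4$ by $\{V_1,V_3\}$. The covariance matrix and its inverse are
\[
\Sigma=\begin{pmatrix}1&1&1&2\\1&2&2&3\\1&2&3&4\\2&3&4&7\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}3&-1&1&-1\\-1&2&-1&0\\1&-1&2&-1\\-1&0&-1&1\end{pmatrix}.
\]
No entry of $\Sigma$ vanishes. For distinct $i,j,k$, the minor
$\Sigma_{ij}\Sigma_{kk}-\Sigma_{ik}\Sigma_{jk}$ vanishes only when
$\{i,j\}=\{1,3\}$ and $k=2$. The only zero of $\Sigma^{-1}$ is at the pair
$\{2,4\}$. Hence this Gaussian law is faithful.

The first pass gives $\mu_3=(V_2+V_4-V_1)/2$, so $V_1$ is the only lagged variable
selected for $X_{3t}$. The second regression is $\E[V_3\mid V_1]=V_1$, which
selects it again.
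\end{proof}

\subsection*{Proof of Proposition \ref{prop:inv}}

\begin{proof}
(a) This is the mean parametrisation of an exponential family \cite{brown}. Fix
$y$. Since $0<\Lambda\le1$, the measure
$\lambda(du)=e^{-u^2/(2s_b^2)}\Lambda(u;y)\,du$ has a positive density and all
exponential moments. The number $M(\theta;y)$ is the mean of the probability
measure $\lambda_\theta\propto e^{\theta u/s_b^2}\lambda(du)$. Therefore
\begin{equation}\label{eq:deriv}
\partial_\theta M(\theta;y)=\operatorname{Var}(\lambda_\theta)/s_b^2>0 .
\end{equation}
For any real $k$, the difference $M(\theta;y)-k$ has the sign of
$\int(u-k)e^{\theta(u-k)/s_b^2}\lambda(du)$. This integral tends to $\pm\infty$ as
$\theta\to\pm\infty$, so $M(\cdot\,;y)$ is onto. The inversion is Borel because
$\{y:\theta(y)<k\}=\{y:M(k;y)>\mu(y)\}$.

(b) In \eqref{eq:rep}, neither $g_b$ nor the factors of the predecessors of $b$
involve $x_b$. The conditional density of $X_b$ given all other coordinates is thus
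proportional to $\varphi_{s_b}(u-g_b(y))\Lambda(u;y)$. Its mean is $\mu_b(y)$, so
$M(g_b(y);y)=\mu_b(y)$ a.e., and (a) applies. By Fubini's theorem, changing the
$g_c$ on null sets changes $M(\cdot\,;y)$ only for a null set of $y$.
\end{proof}

\subsection*{Proofs for Exact Regressions}

Write $L^*=L(f,\sigma)$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$.

\begin{lemma}\label{lem:score}
Let $g$ be adapted to $\pi$ and let $s\in\cS$. Then $L(g,s)\ge L^*$, with equality
exactly when $(\pi,g,s)$ is a representation. If $\pi$ is not admissible, the
infimum over all such $g,s$ exceeds $L^*$. If $(\pi,g^*,s^*)$ is a representation,
then
\begin{equation}\label{eq:excess}
L(g,s)-L^*=\sum_b\Bigl\{\psi(s_b/s_b^*)+\frac{\|g_b-g_b^*\|_P^2}{2s_b^2}\Bigr\},
\qquad\psi(r)=\log r+\frac1{2r^2}-\frac12\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $g$ is adapted, $q(x\mid w)=\prod_b\varphi_{s_b}(x_b-g_b(y))$ is a
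conditional density. The difference $L(g,s)-L^*=\E\log(p/q)$ is a Kullback--Leibler
divergence, which proves the first claim.

The infimum is attained. Take for $g_b$ the conditional mean of $X_b$ given $W$ and
its predecessors. Its mean squared error is finite, and is positive because $P$ has
a density. Take for $s_b^2$ this error or, for $\cS_{\rm eq}$, the average of the
$d$ errors. The second claim now follows from the first.

Finally, \eqref{eq:excess} follows from $L^*=\sum_b(\log s_b^*+\frac12)$ and
$\E(X_b-g_b)^2=s_b^{*2}+\|g_b-g_b^*\|_P^2$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:exact}}
\begin{proof}
We first check that $\cT$ contains the scale vector of every representation. This
is clear for $\cS_{\rm all}$. For $\cS_{\rm eq}$, write $\sigma$ for the common
scale. Then $v_b\le\sigma^2$, because $f_b$ is a function of the other coordinates.
Equality holds when $b$ has no contemporaneous child, because $\epsilon_b$ is then
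independent of the other coordinates. Hence $\max_bv_b=\sigma^2$. A representation
with common scale $s$ satisfies $d(\log s+\frac12)=L^*$, so $s=\sigma$.

Let $(\pi,g^*,s^*)$ be a representation. Backward induction along $\pi$ with
Proposition \ref{prop:inv}(b) gives $g_b^{\pi,s^*}=g_b^*$ a.e. The median has no
effect here, since $g_b^*$ does not depend on $x_D$. By Lemma \ref{lem:score},
$L(\pi)=L^*$ for admissible orders and $L(\pi)>L^*$ for the others. For an
admissible order every minimising $s$ gives a representation, so the output graph
is $G_\pi$. The algorithm therefore returns $\cG(P)$.

(i) We use the equal-variance argument of \cite{npvar}. Let $(\pi,g,\sigma)$ be a
representation and let $A$ be the set of predecessors of $b$ in $\pi$. Suppose
inductively that $A$ contains the contemporaneous parents in $G$ of all its
members. Then $A$ contains no descendant of $b$, so $\epsilon_b$ is independent of
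$(f_b(Y),g_b(Y))$. Consequently
\[
\sigma^2=\E(X_b-g_b)^2=\sigma^2+\|f_b-g_b\|_P^2 .
\]
Thus $g_b=f_b$ a.e. By (A3) the contemporaneous parents of $b$ lie in $A$, which
continues the induction. Hence $G_\pi=G$. Since $\cT$ has one element, each order
requires $d$ moments.

(ii) Let $\pi$ be admissible, and let $i$ be a lagged coordinate or a predecessor
of $b$. If $i\to b$ is absent from $G_\pi$, then \eqref{eq:rep} makes $X_b$
independent of $Y_i$ given the other lagged coordinates and predecessors. By
adjacency faithfulness the pair is not adjacent in $G$. So every $G_\pi$ contains
all adjacencies of $G$. As $G\in\cG(P)$, the claim follows.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We construct an adversary, using the purification idea of \cite{dww}. Let
$\nu=\frac12N(-1,1)+\frac12N(1,1)$.

\emph{Bisection.} Lyapunov's convexity theorem states that the range of a finite
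atomless $\R^k$-valued measure is convex. It implies that, for finitely many Borel
functions $U:\R\to[0,\infty]$, there is a Borel function $F:\R\to\{-1,1\}$ with
\begin{equation}\label{eq:bisect}
\int_{F=1}U\,d\nu=\int_{F=-1}U\,d\nu=\tfrac12\int U\,d\nu
\quad\text{for each }U .
\end{equation}
To see this, partition $\R$ into countably many cells on which each $U$ is bounded
or identically infinite. On each cell, bisect the bounded functions together with
the constant $1$, and then sum over the cells.

\emph{The adversary.} Write $V_a=X_{a(t-m)}$. The adversary keeps a set $\cC$ of
committed indices, initially empty, and functions $F_a:\R\to\{-1,1\}$ with
$\int F_a\,d\nu=0$ for $a\in\cC$. These define a law $P_\cC$ of $Y$ as follows. The
coordinates of $W$ are independent with law $\nu$, and $X_a=S_a+\epsilon_a$. Here
$S_a=F_a(V_a)$ for $a\in\cC$, and the other $S_a$ are independent fair signs.
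Moments are answered according to $P_\cC$.

For $b\notin\cC$ and any $a$, the sign $S_b$ can be replaced by a function $F(V_a)$
without changing any moment answered so far. Indeed, for such a moment $h$, put
$U_\pm(v)=\E_{P_\cC}[h\mid V_a=v,S_b=\pm1]$. Its old value is
$\frac12\int(U_++U_-)\,d\nu$, and its new value is
$\int_{F=1}U_+\,d\nu+\int_{F=-1}U_-\,d\nu$. These agree if $F$ satisfies
\eqref{eq:bisect} for all the functions $U_\pm$. We always include the constant $1$
in the list, so that $\int F\,d\nu=0$. To \emph{commit} $b$ means to make this
replacement with $a=b$ and to add $b$ to $\cC$.

When $X_b$ is first used as a response, the adversary commits $b$. It answers a
regression of $X_b$ by $F_b(V_b)$ with error $1$ if $V_b$ is a covariate, and by
$0$ with error $2$ otherwise.

\emph{Two completions.} When the procedure stops, some $X_b$ has never been a
response. Commit all other indices. The first model is obtained by committing $b$
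as well. For the second model, pick $a\ne b$ and replace $S_b$ by $F(V_a)$, adding
the indicator of $\{F_a=1\}$ to the list in \eqref{eq:bisect}. Then $F(V_a)$ and
$F_a(V_a)$ are independent.

In both models $S_1,\dots,S_d$ are independent fair signs that depend only on
$X_{t-m}$. So if $W_t$ has independent coordinates with law $\nu$, then so does
$W_{t+1}$. Both laws therefore come from stationary systems satisfying (A1)--(A3),
with unit noise variances, bounded mechanisms and no contemporaneous edges.

All moment answers are correct in both models. So are the regression answers. For a
response $X_c$ with $c\ne b$, the noise $\epsilon_c$ is independent of all other
coordinates, and $S_c$ is independent of any set of covariates that omits $V_c$.
The procedure thus returns the same graph in both models. However, the parent of
$X_{bt}$ is $X_{b(t-m)}$ in the first model and $X_{a(t-m)}$ in the second.
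\end{proof}

\subsection*{Proofs for Estimation from One Trajectory}

\paragraph{Assumptions}
We assume (A1)--(A3) and (B1)--(B3). The letters $C$ and $\kappa$ denote positive
constants that do not depend on $n$ and may change from line to line. A sequence of
random variables is \emph{small} if it is $O_P(n^{-\kappa})$ for some $\kappa>0$.
Smallness is preserved by finite sums, positive powers and multiplication by powers
of $\log n$. Put
\[
B=\log n,\qquad Q=[-B,B]^N,\qquad\rho(g,h)=\int(|g-h|\wedge1)\,d\gamma .
\]
By (B2), all observed $Y_t$ lie in $Q$ with probability tending to one, and
\begin{equation}\label{eq:tail}
\E\bigl[(B+|Y|)^2\,\mathbf 1\{|Y|>\kappa B\}\bigr]=o(1/n)
\quad\text{for each fixed }\kappa>0 .
\end{equation}
We also use the following bound, obtained by taking $r^2$ to be a sufficiently
small multiple of $\log(1/\delta)$:
\begin{equation}\label{eq:split}
\inf_{r\ge0}\bigl\{Ce^{-\kappa r^2}+e^{C(1+r^2)}\delta\bigr\}
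\le C'\delta^{\kappa'}\qquad(0\le\delta\le1).
\end{equation}

\begin{lemma}\label{lem:growth}
(a) Each $\mu_b$ has a locally Lipschitz version with $|\mu_b(z)|\le C(1+|z|)$ and
$|\nabla\mu_b(z)|\le C(1+|z|)^2$ a.e.

(b) In every representation, $|g_b(y)|\le C(1+|y|)$ a.e.

(c) For Borel $h:\R^N\to[0,1]$, we have $\int h\,dP\le C(\int h\,d\gamma)^\kappa$
and $\int h\,d\gamma\le C(\int h\,dP)^\kappa$.
\end{lemma}

\begin{proof}
(a) Let $z$ collect the coordinates other than $x_b$, and put $r=1+|z|$. Let
$U(u,z)$ be the value of $\sum_c(x_c-f_c(y))^2/(2\sigma_c^2)$ at $x_b=u$. The
conditional density of $X_b$ is proportional to $e^{-U}$. We have
$U\ge(u-f_b(z))^2/(2\sigma_b^2)$ everywhere, and $U\le Cr^2$ for $u\in[0,1]$. Hence
\[
\E\bigl[\exp\{(X_b-f_b)^2/(4\sigma_b^2)\}\mid z\bigr]\le e^{Cr^2},
\]
and Jensen's inequality gives $\E[X_b^2\mid z]\le Cr^2$. Also
$|\nabla_zU|\le C(r+|u|)$ a.e. Weak differentiation under the integral sign yields
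$\nabla\mu_b=-\operatorname{Cov}(X_b,\nabla_zU\mid z)$, whose norm is at most
$Cr^2$.

(b) Taking logarithms in \eqref{eq:rep} shows that $\sum_b(x_b-g_b)^2/s_b^2$ and
$\sum_b(x_b-f_b)^2/\sigma_b^2$ differ a.e.\ by a constant.

(c) Given $W_{t-m}$, the density of $Y_t$ is a product of $m+1$ transition
densities. It lies between $\exp\{-C(1+|y|^2+|W_{t-m}|^2)\}$ and $C$. The density
of $P$ therefore lies between $e^{-C(1+|y|^2)}$ and $C$, as does that of $\gamma$.
Both measures give mass at most $Ce^{-\kappa r^2}$ to $\{|y|>r\}$. Split each
integral at $|y|=r$ and apply \eqref{eq:split}.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\mathcal H_n$ be a class of at most $\exp(C\sqrt n\log n)$ functions with
values in $[0,CB^2]$. With probability tending to one, the training average of
every $h\in\mathcal H_n$ is within $n^{-1/5}$ of $\int h\,dP$. The same holds for
$\hat\E h$, even if $\mathcal H_n$ depends on the training sample and on
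independent randomness.
\end{lemma}

\begin{proof}
We use blocking \cite{yu}. Put $k=\lceil\log^2n\rceil$ and split the time points
into residue classes modulo $k$. The law of $j$ observations spaced $k$ apart is
within total variation distance $(j-1)\beta(k)$ of the product law. By Hoeffding's
inequality in each class, the failure probability is at most
\[
n\beta(k)+2k|\mathcal H_n|\exp\{-\kappa n^{3/5}/(kB^4)\}\to0 .
\]
The joint law of the training and scoring samples is within $\beta(k)$ of the
product of their laws. Under the product law we may condition on the training
sample and on the independent randomness, and apply the same bound.
\end{proof}

\begin{lemma}\label{lem:gp}
Consider a regression of $X_b$ on $Z\in\R^r$, with $1\le r\le N-1$, whose exact
output is $(\mu,v)$. Suppose that $\mu$ has the properties in Lemma
\ref{lem:growth}(a). Then $\|\hat\mu-\mu\|_P$, $\rho(\hat\mu,\mu)$ and
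$|\hat v-v|$ are small.
\end{lemma}

\begin{proof}
Let $H_l$ be the reproducing kernel Hilbert space of $k_l$, and write
$\ell=\ell_n$. Let $R_n(g)$ be the training average of $(X_b-g(Z))^2$. Note that
$v>0$, since $P$ has a density. We take $n$ large and work on the event that all
training points lie in $Q$. The posterior mean $\tilde\mu$ is the minimiser in the
standard identity
\begin{equation}\label{eq:ml}
\begin{split}
\Phi(l,\varsigma)&:=-2\log N(\mathbf x_b;0,\mathbf K_l+\varsigma^2I_n)-n\log2\pi\\
&=\min_{g\in H_l}\Bigl\{\frac{nR_n(g)}{\varsigma^2}+\|g\|_{H_l}^2\Bigr\}
+n\log\varsigma^2+\log\det(I_n+\mathbf K_l/\varsigma^2).
\end{split}
\end{equation}
Comparison with $g=0$ gives $\|\tilde\mu\|_{H_l}^2\le nB^2/\varsigma^2\le n^4$.

\emph{Step 1: one approximating space for all lengthscales.} We use piecewise
polynomials, as in \cite{vvvz}. The kernel $k_l$ has spectral measure
$N(0,\operatorname{diag}(l^{-2}))$, and all $l_i\ge\ell$. So, for
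$\|g\|_{H_l}\le1$, the $k$th derivative of $g$ along a vector $h$ is at most
\[
\sqrt{(2k-1)!!}\,(|h|/\ell)^k\le\sqrt{2^kk!}\,(|h|/\ell)^k
\]
in absolute value. Partition $[-B,B]^r$ into at most $(CB/\ell)^r$ cubes of
diameter at most $\ell/2$. On each cube, the Taylor polynomial of degree less than
$k=\lceil\log n\rceil$ has error at most $(k!)^{-1/2}\le n^{-3}$. These piecewise
polynomials lie in a linear space $\mathcal P$ that does not depend on $l$, with
dimension
\[
J\le(C\ell^{-1}\log^2n)^{N-1}\le\sqrt n .
\]

\emph{Step 2: uniform convergence.} If $\|g\|_{H_l}\le n^2$, then on $[-B,B]^r$ the
function $g$ is within $1/n$ of an element of $\mathcal P$ of supremum norm at most
$n^2+1$. This ball of $\mathcal P$ has a $1/n$-net of size at most $(Cn^3)^J$. On
$Q$, the loss $(x_b-[g]_B)^2$ is bounded by $4B^2$ and is $4B$-Lipschitz in $g$.
Apply Lemma \ref{lem:conc} to the losses of the net, multiplied by $\mathbf 1_Q$.
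Together with \eqref{eq:tail}, this shows that
\begin{equation}\label{eq:gen}
\bigl|\hat v-v-\|\hat\mu-\mu\|_P^2\bigr|\quad\text{is small}.
\end{equation}

\emph{Step 3: a reference value.} Take $l^0=(\ell,\dots,\ell)$ and
$\varsigma^2=v$. The vectors $(g(Z_t))_{t\le n}$ with $\|g\|_{H_{l^0}}\le1$ form
the image of the unit ball under $\mathbf K_{l^0}^{1/2}$. By Step 1 they lie within
$n^{-5/2}$ of a subspace of dimension at most $J$. Thus all but $J$ eigenvalues of
$\mathbf K_{l^0}$ are at most $n^{-5}$. None exceeds $n$, so the log-determinant in
\eqref{eq:ml} is at most $C\sqrt n\log n$.

Following \cite{eberts}, let $g^0=h*\chi$, where $h=\mu\mathbf 1_{[-2B,2B]^r}$ and
$\chi$ is the density of $N(0,\frac12\ell^2I_r)$. The map
$z\mapsto(2\pi\ell^2)^{r/4}\chi(z-\cdot)\in L^2(\R^r)$ is a feature map of
$k_{l^0}$. Hence
\[
\|g^0\|_{H_{l^0}}^2\le(2\pi\ell^2)^{-r/2}\|h\|_{L^2}^2
\le C\ell^{-r}B^{r+2}\le\sqrt n .
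\]
For $z\in[-B,B]^r$ and any $z'$, we have $|h(z')-\mu(z)|\le CB^2|z'-z|$. So
$|g^0-\mu|\le CB^2\ell$ on $[-B,B]^r$. Lemma \ref{lem:conc}, applied to
$(x_b-\mu)^2\mathbf 1_Q$, now gives $R_n(g^0)\le v+n^{-\kappa}$ with probability
tending to one. On that event,
$\Phi(l^0,\sqrt v)\le n(1+\log v)+Cn^{1-\kappa}$.

\emph{Step 4: the selected hyperparameters.} The penalty in \eqref{eq:sic} lies in
$[0,\frac N2\log n]$. So the selected value of $\Phi$ exceeds the reference value
by at most $N\log n+2$. On the other hand, \eqref{eq:ml} gives
\[
\Phi\ge nR_n(\tilde\mu)/\varsigma^2+n\log\varsigma^2
\ge n\bigl(1+\log R_n(\tilde\mu)\bigr).
\]
Hence $R_n(\tilde\mu)\le v+Cn^{-\kappa}$. The responses lie in $[-B,B]$, so
clipping gives $\hat v\le R_n(\tilde\mu)$. By \eqref{eq:gen}, both
$\|\hat\mu-\mu\|_P^2$ and $|\hat v-v|$ are small. Lemma \ref{lem:growth}(c) gives
the claim for $\rho$.
\end{proof}

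\begin{lemma}\label{lem:stab}
Fix $b$ and $D$. Let $\theta$ be the inversion of $\mu$ using $(g_c)$ and $s$, and
let $\hat\theta$ be the inversion of $\hat\mu$ using $(\hat g_c)$ and $\hat s$.
Suppose that all scales lie in a compact interval $I'\subset(0,\infty)$, and that
$|g_c(y)|\le C_0(1+|y|)$ for all $y$. Put $R(y)=1+|y|+|\theta(y)|+|\mu(y)|$ and
\[
\delta(y)=\bigl(|\hat\mu(y)-\mu(y)|\wedge1\bigr)+|\hat s-s|
+\sum_{c\in D}\int\bigl(|\hat g_c-g_c|(y^{b\leftarrow u})\wedge1\bigr)\gamma(du).
\]
Then
\begin{equation}\label{eq:stab}
|\hat\theta(y)-\theta(y)|\wedge1\le e^{CR(y)^2}\delta(y)^\kappa ,
\end{equation}
where $C$ and $\kappa\in(0,1)$ depend only on $I'$, $C_0$ and $d$.
\end{lemma}

\begin{proof}
Fix $y$ and omit it from the notation. We may assume $\delta<1$. Put
\[
H(a)=\int(u-\mu)\varphi_{s_b}(u-a)\Lambda(u)\,du
=\bigl(M(a)-M(\theta)\bigr)\int\varphi_{s_b}(u-a)\Lambda(u)\,du ,
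\]
and define $\hat H$ in the same way from the hatted quantities. By Proposition
\ref{prop:inv}(a), $H(a)$ has the sign of $a-\theta$, and $\hat H(a)$ has the sign
of $a-\hat\theta$. Let $|a-\theta|\le1$.

For $u\in[0,1]$ we have $\varphi_{s_b}(u-a)\Lambda(u)\ge e^{-CR^2}$. The integral
of this function over $\R$ therefore lies in $[e^{-CR^2},1]$. It follows that
$\lambda_a$ has density at least $e^{-CR^2}$ on $[0,1]$, and so has variance at
least $e^{-CR^2}/12$. By \eqref{eq:deriv},
\begin{equation}\label{eq:Hlow}
|H(a)|\ge e^{-C_1R^2}|a-\theta| .
\end{equation}

Next, replace $\hat\mu$, $\hat s_b$ and $\hat\Lambda$ in $\hat H$ one at a time.
Since $\hat\Lambda\le1$, we obtain
\[
|\hat H(a)-H(a)|\le|\hat\mu-\mu|+CR|\hat s_b-s_b|
+\int|u-\mu|\,\varphi_{s_b}(u-a)\,|\hat\Lambda-\Lambda|\,du .
\]
The function $(z,s)\mapsto e^{-z^2/(2s^2)}$ is bounded by $1$ and Lipschitz on
$\R\times I'$. Hence $\int|\hat\Lambda-\Lambda|\,d\gamma\le C\delta$. Choose
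$\tau>1$ with $\tau/s^2>\tau-1$ for all $s\in I'$. A Gaussian integral then gives
\[
\int\bigl\{|u-\mu|\,\varphi_{s_b}(u-a)/\varphi_1(u)\bigr\}^\tau\gamma(du)
\le e^{CR^2}.
\]
Apply H\"older's inequality, using $|\hat\Lambda-\Lambda|\le1$. With
$\kappa=1-1/\tau$, this yields
\begin{equation}\label{eq:Hup}
|\hat H(a)-H(a)|\le e^{C_2R^2}\delta^\kappa .
\end{equation}

Let $\varepsilon=e^{(C_1+C_2)R^2}\delta^\kappa$. If $\varepsilon>1$, then
\eqref{eq:stab} is immediate. Otherwise \eqref{eq:Hlow} and \eqref{eq:Hup} give
$\hat H(\theta-\varepsilon)\le0\le\hat H(\theta+\varepsilon)$, so
$|\hat\theta-\theta|\le\varepsilon$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:sample}}
\begin{proof}
Write $\hat g^{\pi,s}$ for the candidates and $\hat L$ for the empirical score.
There are at most $d\cdot d!\,n^{2d}$ candidate functions. They depend only on the
training sample and are bounded by $B$, and all trial scales are at least
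$1/\log n$. By Lemma \ref{lem:conc} and \eqref{eq:tail},
\begin{equation}\label{eq:unif}
\max_{\pi,\,s\in\cT}\bigl|\hat L(\hat g^{\pi,s},s)-L(\hat g^{\pi,s},s)\bigr|
\quad\text{is small}.
\end{equation}

\emph{Admissible orders.} Let $(\pi,g^*,s^*)$ be a representation, with versions of
the $g_b^*$ that satisfy Lemma \ref{lem:growth}(b) everywhere. For large $n$ there
is $s^\circ\in\cT$ with $|s^\circ-s^*|\le d/n$. Put
$\hat g=\hat g^{\pi,s^\circ}$. We show by backward induction along $\pi$ that each
$\rho(\hat g_b,g_b^*)$ is small.

Apply Lemma \ref{lem:stab} to $(\mu_b,g^*,s^*)$ and $(\hat\mu_b,\hat g,s^\circ)$.
Here $\theta=g_b^*$ a.e.\ by Proposition \ref{prop:inv}(b), so $R\le C(1+|y|)$
a.e.\ by Lemma \ref{lem:growth}. Moreover,
\[
\bar\delta:=\int\delta\,d\gamma
=\rho(\hat\mu_b,\mu_b)+|s^\circ-s^*|+\sum_{c\in D}\rho(\hat g_c,g_c^*)
\]
is small, by Lemma \ref{lem:gp} and the induction hypothesis. Integrating
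\eqref{eq:stab} over $\{|y|\le r\}$ and using Jensen's inequality, we obtain
\[
\rho(\hat\theta,g_b^*)\le\gamma(|y|>r)+e^{C(1+r^2)}\bar\delta^{\,\kappa}.
\]
By \eqref{eq:split}, $\rho(\hat\theta,g_b^*)$ is small. If the median over $x_D$ is
at distance $a$ from $g_b^*$, then $\hat\theta$ is at distance at least $a$ from
$g_b^*$ on a set of $x_D$ of $\gamma$-measure at least $\frac12$. So taking the
median at most doubles $\rho$. Clipping adds at most $\gamma(|g_b^*|>B)=o(1/n)$.
This completes the induction.

Since $|\hat g_b|\le B$, we have
\[
\|\hat g_b-g_b^*\|_P^2\le8B^2\int(|\hat g_b-g_b^*|\wedge1)\,dP
+2\|g_b^*-[g_b^*]_B\|_P^2 .
\]
This is small by Lemma \ref{lem:growth} and \eqref{eq:tail}. By \eqref{eq:excess},
$L(\hat g,s^\circ)-L^*$ is small. Every candidate has $L\ge L^*$, so
\eqref{eq:unif} shows that $|\hat L(\pi)-L^*|$ is small.

\emph{Other orders.} If $\pi$ is not admissible, Lemma \ref{lem:score} and
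\eqref{eq:unif} show that $\hat L(\pi)-L^*$ exceeds a positive constant with
probability tending to one. Hence the threshold $1/\log n$ retains exactly the
admissible orders, with probability tending to one.

\emph{Edges.} Let $\hat s$ be the minimiser for an admissible order $\pi$. By
\eqref{eq:unif}, $L(\hat g^{\pi,\hat s},\hat s)-L^*$ is small. Since
$\hat s_b\le\log n$, \eqref{eq:excess} shows that
$\|\hat g_b^{\pi,\hat s}-g_b^*\|_P$ is small. By Lemma \ref{lem:growth}(c), so is
$\rho(\hat g_b^{\pi,\hat s},g_b^*)$. Finally,
$|\Delta_i(h)-\Delta_i(h')|\le2\rho(h,h')$ for all $h,h'$. Thus
$\Delta_i(\hat g_b^{\pi,\hat s})$ is small if $i\to b$ is absent from $G_\pi$, and
has a positive limit otherwise. The output for $\pi$ is therefore $G_\pi$ with
probability tending to one.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:greedy}}
\begin{proof}
In case (a), write $\sigma$ for the common scale and put $I=\{\sigma\}$. By Lemma
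\ref{lem:gp}, $\max_b\hat v_b\to\max_bv_b=\sigma^2$ in probability. So in both
cases $I_n\to I$ in Hausdorff distance, in probability.

Fix a sequence of removals in which each removed variable is a sink of the
contemporaneous graph on the variables then remaining. There are finitely many such
sequences. It is enough to show that, after each of them, the next variable chosen
is a sink with probability tending to one. For $c\in D$, the covariates of the refit
include all parents of $c$ and none of its descendants. Its exact output is thus
$(f_c,\sigma_c^2)$. By Lemma \ref{lem:gp}, $\rho(\hat f_c,f_c)$ and
$|\hat\sigma_c-\sigma_c|$ are small.

For $b\in A$ and $s\in I$, let $\theta_s$ be the inversion of $\mu_b$ using $s_b=s$
and $(f_c,\sigma_c)_{c\in D}$. It is continuous in $s$, since $M$ is jointly
continuous in $(\theta,s_b)$ and strictly increasing in $\theta$. Let $T(b,s)$ be
\eqref{eq:T} with $h=\theta_s|_{x_D=\zeta_D}$ and with the expectation under $P$ in
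place of $\hat\E$. For fixed $\zeta$, this is continuous in $s$. By uniqueness of
characteristic functions, it vanishes exactly when $X_b$ given $Z$ is
$N(h(Z),s^2)$.

\emph{Convergence of the statistic.} For $\hat s\in I_n$, let $s$ be the nearest
point of $I$, and let $\hat\theta_{\hat s}$ be the inversion computed by the
algorithm. Put
\[
\Gamma(y)=\max_{\hat s\in I_n}|\hat\theta_{\hat s}(y)-\theta_s(y)|\wedge1 .
\]
Apply Lemma \ref{lem:stab} on a slightly larger interval than $I$, with $R$
replaced by its supremum $\bar R$ over $s\in I$. This supremum is finite at every
$y$. Splitting the integral according to whether $\bar R\le r$, and then letting
$r\to\infty$, shows that $\int\Gamma\,d\gamma\to0$ in probability. Since $\zeta$ is
independent of the data, Fubini's theorem gives the same for
$\Gamma|_{x_D=\zeta_D}$. By Lemmas \ref{lem:growth}(c) and \ref{lem:conc},
$\hat\E\,\Gamma|_{x_D=\zeta_D}\to0$ in probability.

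Now $|e^{\mathrm i\alpha u}-e^{\mathrm i\alpha u'}|\le(2+|\alpha|)(|u-u'|\wedge1)$.
So replacing $(\hat\theta_{\hat s},\hat s)$ by $(\theta_s,s)$ changes $\hat T$ by
$o_P(1)$, uniformly on $I_n$. For fixed $(\zeta,\alpha,\xi)$, the function that is
then averaged in \eqref{eq:T} is bounded and continuous in $s\in I$. The process is
ergodic, so the uniform law of large numbers on the compact set $I$ applies.
Bounded convergence gives
\[
\max_{\hat s\in I_n}|\hat T(b,\hat s)-T(b,s)|\to0\quad\text{in probability}.
\]

\emph{Sinks.} If $b$ is a sink of $A$, then $D$ is the set of successors of $b$ in
some topological order of $G$. Proposition \ref{prop:inv}(b) gives
$\theta_{\sigma_b}=f_b$ a.e. Hence $T(b,\sigma_b)=0$ for almost every $\zeta$, and
$\min_{I_n}\hat T(b,\cdot)\to0$ in probability.

\emph{Non-sinks.} Suppose that $b$ has a child in $A$, and that $T(b,s)=0$ for some
$s\in I$. The set $A$ contains the contemporaneous parents of its members, so the
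density of $X_A$ given $W$ is $\prod_{c\in A}\varphi_{\sigma_c}(x_c-f_c)$. Compare
the resulting conditional density of $X_b$ with $N(h(z),s^2)$. For almost every $z$
and all $u$,
\[
V(u,z):=\sum_{c\in A:\,b\to c}\frac{(x_c-f_c(y^{b\leftarrow u}))^2}{\sigma_c^2}
=\frac{(u-h(z))^2}{s^2}-\frac{(u-f_b(z))^2}{\sigma_b^2}+k(z),
\]
where $k(z)$ does not depend on $u$. By continuity, $V(\cdot,z)$ is a polynomial of
degree at most two for every $z$. In case (a) it is constant. Indeed, $s=\sigma$
there, so $f_b$ has the same mean squared error as the conditional mean $h$, which
forces $h=f_b$ a.e.

Let $c$ be the last child of $b$ in $A$ in a topological order. The coordinate
$x_c$ appears only in its own term of $V$. Subtracting the values of $V$ at $x_c=1$
and $x_c=-1$ leaves $-4f_c(y^{b\leftarrow u})/\sigma_c^2$. In case (a), $f_c$ is
therefore constant in $x_b$, contrary to (A3). In case (b), $f_c$ is a Lipschitz
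polynomial in $x_b$, hence affine in $x_b$, contrary to the hypothesis. So
$\min_IT(b,\cdot)>0$ for every $\zeta$.

With probability tending to one, the algorithm therefore removes a sink at every
step. Every $\rho(\hat f_b,f_b)$ is then small, and thresholding
$\Delta_i(\hat f_b)$ recovers the edges of $G$, as in the proof of Theorem
\ref{thm:sample}.
\end{proof}

\end{document}
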